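\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\qh}{\hat q}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Exact Worst-Case Span Analysis under Dynamic Memory Bandwidth Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Per-core memory budgets limit the delay that cores inflict on each other, and budgets that change over time let bandwidth follow demand. Agrawal, Mancuso, Pellizzoni and Fohler gave an upper bound on the number of regulation periods that a workload needs under a known memory schedule and round-robin arbitration.

In this paper, we compute that number exactly, in the same per-period stall model. With $m$ cores, $N$ scheduling intervals, a deadline of $D$ periods and budgets of at most $\qh$ on the analyzed core, the analysis takes $O(Nm+N^2\qh\log^2 D)$ arithmetic operations. The earlier bound can be too large by a factor of $Q/8$, where $Q$ is the total budget per period. If the analyzed core always has a positive budget, we also obtain a safe bound with additive error at most $\varepsilon Q$, in time polynomial in the input length and $1/\varepsilon$. Exact analysis takes polynomial time on two cores. On three cores, no polynomial-time analysis achieves a factor of $Q^{1-\varepsilon}$ for any fixed $\varepsilon>0$, unless $\mathrm{P}=\mathrm{NP}$. As an application, we compute the worst release period in a cyclic memory schedule.
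\end{abstract}

\section{Introduction}

The cores of an embedded multi-core processor share main memory, so the running time of a task depends on the traffic of the other cores. Regulators such as MemGuard~\cite{memguard} control this dependence. Time is divided into regulation periods, and a core that uses up its budget of transactions waits for the next period. A \emph{memory schedule} specifies how the budgets change over time.

Agrawal, Mancuso, Pellizzoni and Fohler~\cite{agrawal} analyzed arbitrary known memory schedules. Their main result~\cite[Theorem~2]{agrawal} is a fixed-point iteration that stops after finitely many steps. If it converges, its limit $\bar W$ is an upper bound on the worst-case \emph{span} $W^*$, the number of periods that the workload may need. The resulting schedulability test is only sufficient, and the theorem does not limit the difference between $\bar W$ and $W^*$.

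{\bf Source of Pessimism:} the stall in a period can jump when the core issues the last transaction in its budget. The iteration smooths this jump with a concave envelope. It may therefore charge part of a regulation stall to a workload that has too few transactions to be regulated in that period. We show that this costs at most one period under a static budget, but can cost many periods under a dynamic one. We then give an analysis that keeps the jump.

All results hold in the stall model of~\cite{agrawal}, which Section~\ref{sec:model} makes precise. Let $m$ be the number of cores, $N$ the number of intervals in the schedule, $Q$ the total budget per period, $\qh$ the largest budget of the analyzed core, and $D$ the deadline in periods. Our contributions are as follows:
\begin{enumerate}
\item we give a necessary and sufficient schedulability test, which returns $W^*$ whenever $W^*\le D$, using $O(Nm+N^2\qh\log^2D)$ operations (Theorem~\ref{thm:main}, our main result);
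\item we prove that $\bar W\le W^*+\qh-1$ if the budgets of the analyzed core are positive. Equality can hold, and $\bar W/W^*$ can exceed $Q/8$ (Theorem~\ref{thm:gap});
\item under the same positivity assumption, we reduce the additive error to $\varepsilon Q$ in time polynomial in the input length and $1/\varepsilon$ (Theorem~\ref{thm:approx});
\item we show that exact analysis is polynomial for a static positive budget (Theorem~\ref{thm:static}) and for two cores (Theorem~\ref{thm:two}). For three cores, even a factor of $Q^{1-\varepsilon}$ is NP-hard to achieve (Theorem~\ref{thm:hard});
\item for a cyclic schedule and a release at an unknown period boundary, we compute the exact worst case and a critical instant at an extra factor of $N$ (Theorem~\ref{thm:release}).
\end{enumerate}

\section{Background}
\label{sec:background}

Measure time in slots, each as long as one worst-case memory transaction. Consider two cores and periods of $40$ slots. In the first period, Core~1 has budget $10$ and Core~2 has budget $30$. In the next ten periods, the budgets are $1$ and $39$. A workload on Core~1 needs $22$ slots of execution and $9$ transactions.

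Nine transactions cannot exhaust the first budget, and each waits for at most one transaction of Core~2. The workload thus ends within $22+9+9=40$ slots, and its span is $1$.

The analysis of~\cite{agrawal} proceeds differently. A tenth transaction would bring the stall of the first period to $30$ slots, so the envelope charges $3$ slots to each transaction in that period. The workload now appears to reach the second period, where a single transaction causes $39$ slots of stall. For a tentative span $W\le10$, the computed stall is $27+36(W-1)$. The iteration visits $1,2,3,4,5,6$ and returns $\bar W=6$.

The envelope is inaccurate in only one period here. That error lets the analysis move transactions into periods with a much smaller budget, where each of them adds a whole period to the span.

\section{System Model and Assumptions}
\label{sec:model}

We use the model of~\cite{agrawal} and, where possible, its notation. We write $x^+=\max(x,0)$.

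{\bf Multi-core Model:} $m\ge2$ cores reach memory through a round-robin arbiter that serves one transaction per slot. Core~1 is under analysis. Nothing is known about the other cores except their budgets.

{\bf Memory Schedule:} a regulation period has $Q$ slots. The schedule consists of intervals $B^1,\dots,B^N$. Interval $B^j$ lasts $L^j\ge1$ periods and gives core $k$ an integer budget $q^j_k\ge0$ per period, with $\sum_kq^j_k=Q$. The schedule repeats every $H=\sum_jL^j$ periods. This covers non-repeating schedules that extend to the deadline. Among periods $1,\dots,W$, the number that belong to $B^j$ is
\begin{equation}
W^j=\Big\lfloor\frac WH\Big\rfloor L^j+\min\Big(L^j,\big((W\bmod H)-\sum_{h<j}L^h\big)^+\Big).
\label{eq:split}
\end{equation}
Let $q^j=q^j_1$ and $\qh=\max(1,q^1,\dots,q^N)$. We write $q(t)$ for the budget of Core~1 in period $t$. The schedule is \emph{positive} if $q^j\ge1$ for all $j$.

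{\bf Workload Model:} the workload has up to $E\ge1$ slots of execution and up to $\mu\ge0$ transactions, in an unknown order. Except in Section~\ref{sec:scenario}, it is released at the start of period~1. It must end within $D$ periods.

{\bf Stall Model:} if Core~1 performs $r$ transactions in a period of $B^j$, its stall in that period is at most
\begin{equation}
I^j(r)=\begin{cases}\sum_{k\ne1}\min(r,q^j_k)&\text{if }r<q^j,\\ Q-q^j&\text{if }r=q^j.\end{cases}
\label{eq:stall}
\end{equation}
In the second case, the period is \emph{regulated}. As in~\cite{agrawal}, stall is accounted for period by period, so an arbitration wait that straddles a period boundary is outside the model. A subscript $t$, as in $I_t$, selects the curve of the interval that contains period $t$.

\begin{definition}[Worst-case span]
An \emph{unfinished run} of length $W$ is a sequence of pairs $(r_t,x_t)$ of non-negative integers, $1\le t\le W$, such that
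\[
r_t\le q(t),\qquad 0\le Q-r_t-x_t\le I_t(r_t),
\]
and such that $\sum_tr_t\le\mu$ and $\sum_tx_t\le E$, with at least one of these last two inequalities strict. The worst-case span $W^*$ is the least $W$ for which no unfinished run of length $W$ exists, or $\infty$ if there is no such $W$.
\end{definition}

Here $r_t$ and $x_t$ are the transactions and the execution slots of period $t$. The workload is schedulable if $W^*\le D$.

{\bf Cost of an Analysis:} all inputs are integers written in binary. An operation is an arithmetic operation or a comparison on numbers of polynomial length. In running times, $\log D$ means $\log_2(D+1)$.

\section{Memory Stall}
\label{sec:stall}

\subsection{Execution Curves}

Instead of maximizing stall, we ask how little execution suffices to keep the workload active. A period of $B^j$ with $r$ transactions needs at least $e^j(r)=Q-r-I^j(r)$ slots of execution. Since the budgets sum to $Q$, this \emph{execution curve} is
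\begin{equation}
e^j(r)=\begin{cases}\sum_{k=1}^m(q^j_k-r)^+&\text{if }0\le r<q^j,\\0&\text{if }r=q^j.\end{cases}
\label{eq:curve}
\end{equation}
It is strictly decreasing, takes integer values in $[0,Q]$, and is convex on $\{0,\dots,q^j-1\}$.

An \emph{assignment} $r$ to periods $1,\dots,W$ picks integers $0\le r_t\le q(t)$. Its \emph{weight} is $|r|=\sum_tr_t$, and its \emph{cost} is $\cost(r)=\sum_te_t(r_t)$. Define
\begin{equation}
F(W,u)=\min\{\cost(r):|r|\le u\}.
\label{eq:F}
\end{equation}
This function is non-decreasing in $W$ and non-increasing in $u$, and $F(0,u)=0$.

\begin{lemma}
\label{lem:span}
$W^*=\min\{W:F(W,\mu)\ge E\}$.
\end{lemma}
\begin{IEEEproof}
We show that an unfinished run of length $W$ exists if and only if $F(W,\mu)<E$. An assignment of weight at most $\mu$ and cost less than $E$ gives such a run with $x_t=e_t(r_t)$.

Conversely, an unfinished run has $\cost(r)\le\sum_tx_t\le E$. If $\cost(r)<E$, we are done. Otherwise $\sum_tx_t=E$, and so $|r|<\mu$. Since $\cost(r)=E>0$, some period is not regulated. Adding a transaction to it brings the cost below $E$.
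\end{IEEEproof}

A round-robin arbiter can produce the run $(r_t,e_t(r_t))$. Start with Core~1 last in the arbitration order. At the start of each period $t$, which lies in some $B^j$, let every core $k$ issue $\min(r_t,q^j_k)$ transactions back to back. Core~1 is served last in each round. It then either is regulated or executes for the remaining $e_t(r_t)$ slots, and it is again last in the order.

\begin{lemma}
\label{lem:shift}
For integers $W,u,d\ge0$:
\begin{enumerate}
\item[(a)] $F(W,u+d)\le(F(W,u)-d)^+$;
\item[(b)] if the schedule is positive and $F(W,\mu+d)<E$, then $W<W^*+d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
While the cost is positive, one more transaction lowers it by at least one. This gives (a).

For (b), we first show that $F(W-1,u-1)\le F(W,u)$ for $W,u\ge1$. Delete period $W$ from an optimal assignment. If the remaining weight is at most $u-1$, we are done. Otherwise $r_W=0$, and the deletion saved $e_W(0)=Q$. Removing one transaction from another period costs at most $Q$, which proves the inequality. If $W\ge d$, applying it $d$ times gives $F(W-d,\mu)<E$, so $W-d<W^*$. If $W<d$, the claim is immediate.
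\end{IEEEproof}

\subsection{The Envelope Bound}

Let $\bar I^j$ be the least concave majorant of $I^j$. Then $\bar e^j(r)=Q-r-\bar I^j(r)$ is the greatest convex minorant of $e^j$. Define $\bar F$ as in Equation~\ref{eq:F}, with $\bar e$ in place of $e$.

The iteration of~\cite{agrawal} starts from $\Phi(0)$ and repeatedly applies
\[
\Phi(W)=\Big\lceil\frac{E+\mu+S(W)}Q\Big\rceil,\quad S(W)=\max_{|r|\le\mu}\sum_{t\le W}\bar I_t(r_t).
\]
In~\cite{agrawal}, an interval that receives $\mu^j$ transactions contributes $W^j\bar I^j(\mu^j/W^j)$ to $S(W)$. The two forms agree because $\bar I^j$ is concave and is affine between consecutive integers. Let $\bar W$ be the limit of the iteration when the deadline is ignored.

\begin{lemma}
\label{lem:old}
$\bar W=\min\{W:\bar F(W,\mu)\ge E\}$. For a positive schedule, $\bar W\le\mu+E$.
\end{lemma}
\begin{IEEEproof}
Since $\Phi$ is non-decreasing, $\bar W$ is the least $W$ with $\Phi(W)\le W$, that is, with $WQ-\mu-S(W)\ge E$. The curves $\bar I_t$ are non-decreasing and the curves $\bar e_t$ are non-increasing. If $\sum_{t\le W}q(t)\ge\mu$, both optima are therefore attained at weight $\mu$, and $\bar F(W,\mu)=WQ-\mu-S(W)$. Otherwise $\bar F(W,\mu)=0$ and $WQ-\mu-S(W)<0$, so both conditions fail.

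For a positive schedule, at least $W-\mu$ periods receive no transaction, and each of them costs $Q$. This gives the second claim.
\end{IEEEproof}

The next lemma records the standard structure of a multiple-choice knapsack relaxation~\cite{sinha}. Its proof follows the greedy procedure of~\cite{agrawal}.

\begin{lemma}
\label{lem:relax}
Fix $W$ and write $\bar F=\bar F(W,\mu)$.
\begin{enumerate}
\item[(a)] Some assignment attaining $\bar F$ has $\bar e_t(r_t)=e_t(r_t)$ in all but at most one period.
\item[(b)] $F(W,\mu+\qh-1)\le\bar F\le F(W,\mu)\le\bar F+Q$.
\item[(c)] In polynomial time one can find $\bar F$ and a rational $\lambda\in[0,Q]$, with denominator at most $\qh$, such that
\begin{equation}
\bar F=\sum_{t\le W}\min_r\big(e_t(r)+\lambda r\big)-\lambda\mu.
\label{eq:dual}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\sum_{t\le W}q(t)\le\mu$, regulate every period and take $\lambda=0$. Otherwise, start from $r=0$ and traverse whole segments of the curves $\bar e_t$, steepest first. Stop before the first segment that would raise the weight above $\mu$, and let $-\lambda$ be its slope. Let $y$ be the assignment before this segment and $y'$ the one after it. Then $|y|\le\mu<|y'|\le|y|+\qh$.

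Each coordinate of $y$ and $y'$ is a vertex of $\bar e_t$, where $\bar e_t=e_t$. By the order of the slopes, it minimizes $\bar e_t(r)+\lambda r$, and hence also $e_t(r)+\lambda r$. The right side of Equation~\ref{eq:dual} is thus a lower bound on $\bar F$. It is attained by moving from $y$ toward $y'$ until the weight is $\mu$. This proves (a) and Equation~\ref{eq:dual}.

We have $\cost(y')\le\bar F$. Since $y$ and $y'$ differ in one period, $F(W,\mu)\le\cost(y)\le\bar F+Q$. If $|y|=\mu$, then $\cost(y)=\bar F$; otherwise $|y'|\le\mu+\qh-1$. Together with $\bar e\le e$, this proves (b).

Finally, the vertices of $\bar e^j$ lie among $0$, $q^j-1$ and the $m$ budgets. The $W^j$ copies of a segment can be processed together, so the procedure takes polynomial time.
\end{IEEEproof}

\section{Exact Span under Static Memory Budget}

When all periods are alike, the only choice that matters is how many of them are regulated.

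\begin{theorem}
\label{thm:static}
Let $N=1$, with budgets $q_1\ge1$ and $q_2,\dots,q_m$. Then
\begin{equation}
F(W,\mu)=\min_x\sum_{k=1}^m\big(q_k(W-x)-(\mu-q_1x)\big)^+,
\label{eq:static}
\end{equation}
where $x$ ranges over the integers in $[0,\min(W,\mu/q_1)]$. In $O(m\log^2D)$ operations, one can compute $W^*$ or establish that $W^*>D$. Moreover, $W^*\le\bar W\le W^*+1$.
\end{theorem}
\begin{IEEEproof}
If $\mu\ge q_1W$, both sides of Equation~\ref{eq:static} vanish. Suppose that $\mu<q_1W$. If exactly $x$ periods are regulated, the other $W-x$ share at most $u=\mu-q_1x$ transactions. Summing over these periods, for each $k$,
\[
\sum_t(q_k-r_t)^+\ge\big(q_k(W-x)-u\big)^+ .
\]
Conversely, given $x$, spread $u$ transactions as evenly as possible over $W-x$ periods. No period receives more than $q_1$. For each $k$, the integers $q_k-r_t$ differ by at most one, so no two have opposite signs and equality holds above. Since $e(r)\le\sum_k(q_k-r)^+$ also at $r=q_1$, Equation~\ref{eq:static} follows.

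The sum in Equation~\ref{eq:static} is convex in $x$. Nested binary searches on $W$ and $x$ give the running time.

Lemmas~\ref{lem:span} and~\ref{lem:old} give $W^*\le\bar W$. If $\bar W\ge2$, apply Lemma~\ref{lem:relax}(a) with $W=\bar W-1$ and delete the exceptional period, or any period if there is none. All periods are alike, so $F(\bar W-2,\mu)<E$ and $W^*\ge\bar W-1$.
\end{IEEEproof}

{\bf Example:} the static example of~\cite{agrawal} has $q_1=5$, other budgets $2,2,7$, $E=40$ and $\mu=35$. Equation~\ref{eq:static} gives $F(9,35)=28$ and $F(10,35)=40$, both at $x=5$. The bound of $10$ periods found there is thus exact.

\section{Exact Span under Dynamic Memory Budget}
\label{sec:dynamic}

By Lemma~\ref{lem:span}, it suffices to evaluate $F(W,\mu)$ inside a binary search on $W$. A direct dynamic program would visit every period and every weight up to $\mu$. We avoid both by using the doubling scheme of Jansen, Kahler, Pirotton and Tutas~\cite{jkpt}, in which a solution consists of two copies of a smaller solution and a short remainder. The shape of the execution curves lets us limit the remainder to four periods per interval, and add each of them in linear time.

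We describe the algorithm in a form that also serves Section~\ref{sec:scenario}. A \emph{piece} is a function that is convex with integer values in $[0,Q]$ on an interval of integers within $[0,\qh]$, and is $+\infty$ elsewhere. A \emph{$c$-curve} is a pointwise minimum of at most $c$ pieces. By Equation~\ref{eq:curve}, $e^j$ is a $2$-curve, with one piece below $q^j$ and one at the point $q^j$.

Let $f_1,\dots,f_K$ be $c$-curves. For a vector $n$ of non-negative integers, consider $n_j$ periods of \emph{type} $j$, each with curve $f_j$. Let $G_n(u)$ be the least cost of an assignment of weight at most $u$ to these periods, with $G_n(u)=+\infty$ for $u<0$. For $f_j=e^j$ and $n_j=W^j$, we have $G_n(\mu)=F(W,\mu)$. Define $R=2cK\qh$ and
\begin{gather}
n'_j=\big(\lceil n_j/2\rceil-c\big)^+,\qquad b_j=n_j-2n'_j,\label{eq:half}\\
(T\oplus f)(v)=\min_{0\le r\le\qh}\big(T(v-r)+f(r)\big).\nonumber
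\end{gather}
Note that $n'_j\le n_j/2$ and $0\le b_j\le2c$.

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
{\bf Algorithm 1:} $\textsc{Eval}(n,u)$ returns $G_n$ on $[u-R,u]$.
\begin{enumerate}
\item If $n=0$, return the table that is $0$ at non-negative arguments and $+\infty$ at negative ones.
\item Compute $n'$ and $b$ by Equation~\ref{eq:half}.
\item $G'\gets\textsc{Eval}(n',\lfloor u/2\rfloor)$.
\item $T(v)\gets2G'(\lfloor v/2\rfloor)$ for $v\in[u-2R,u]$.
\item For each $j$, repeat $b_j$ times: replace $T$ by $T\oplus f_j$, omitting the $\qh$ smallest arguments.
\item Return $T$ on $[u-R,u]$.
\end{enumerate}
\end{minipage}}
\medskip

{\bf Example:} let $c=2$. An interval that contributes $128$ periods has multiplicities $128,62,29,13,5,1,0$ in successive calls. The values of $b_j$ are $4,4,3,3,3,1$. The interval therefore causes $18$ table updates, and the length of the tables does not depend on $\mu$.

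\subsection{Proof of Correctness}

Lemma~\ref{lem:few} shows that periods of one type need few distinct values. Lemma~\ref{lem:half} uses this fact to pair them up.

\begin{lemma}
\label{lem:few}
If $G_n(u)$ is finite, it is attained by an assignment in which the periods of each type take at most $2c$ distinct values.
\end{lemma}
\begin{IEEEproof}
Take an optimal assignment, and label each period with a piece that attains its cost. Suppose that two periods have the same type and label, and have values $r$ and $r'\ge r+2$. Replace these values by $r+1$ and $r'-1$. Both stay in the domain of the piece, and the weight is unchanged. By convexity, the cost measured on the labels does not increase.

The sum of the squared values decreases, so this process ends. At that point each label of a type carries at most two values. The true cost is at most the cost measured on the labels, so the assignment is still optimal.
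\end{IEEEproof}

\begin{lemma}
\label{lem:half}
Let $\rho$ range over the assignments to $b_j$ periods of each type $j$. Then, for every integer $u$,
\begin{equation}
G_n(u)=\min_\rho\Big\{2\,G_{n'}\Big(\Big\lfloor\frac{u-|\rho|}2\Big\rfloor\Big)+\cost(\rho)\Big\}.
\label{eq:rec}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Two copies of an assignment $y$ for $n'$, together with $\rho$, form an assignment for $n$. Its weight is $2|y|+|\rho|$ and its cost is $2\cost(y)+\cost(\rho)$. This proves ``$\le$''.

For ``$\ge$'', assume that $G_n(u)$ is finite and take the assignment of Lemma~\ref{lem:few}. Within type $j$, pair periods with equal values for as long as possible. At most $2c$ periods remain unpaired, so there are at least $n'_j$ pairs. Keep exactly $n'_j$ pairs of each type. They form two copies of one assignment $y$ for $n'$, and the other periods form an assignment $\rho$. Since $2|y|+|\rho|\le u$, we have $\cost(y)\ge G_{n'}(\lfloor(u-|\rho|)/2\rfloor)$.
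\end{IEEEproof}

\begin{lemma}
\label{lem:eval}
Algorithm~1 returns $G_n$ on $[u-R,u]$.
\end{lemma}
\begin{IEEEproof}
We use induction on $\max_jn_j$. The case $n=0$ is clear. For $v\in[u-2R,u]$, the argument $\lfloor v/2\rfloor$ lies in $[\lfloor u/2\rfloor-R,\lfloor u/2\rfloor]$. Step~4 thus reads only entries of $G_{n'}$ that Step~3 has computed.

An update at $v$ reads only arguments in $[v-\qh,v]$, so every entry kept in Step~5 has the value that it would have with unbounded tables. There are at most $2cK$ updates, and they omit at most $R$ arguments in total. The final table therefore covers $[u-R,u]$. There it equals the right side of Equation~\ref{eq:rec}.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For every memory schedule and workload in the model of Section~\ref{sec:model}, a deterministic algorithm decides whether $W^*\le D$ in
\[
O(Nm+N^2\qh\log^2D)
\]
operations. If $W^*\le D$, it returns $W^*$ and an unfinished run of length $W^*-1$. Otherwise it returns an unfinished run of length $D$. A run is reported by listing, for each interval, the values of $r_t$ and their multiplicities, with $x_t=e_t(r_t)$.
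\end{theorem}
\begin{IEEEproof}
By Equation~\ref{eq:split} and Lemma~\ref{lem:eval}, Algorithm~1 with $K=N$ and $c=2$ computes $F(W,\mu)$. Since $F$ is non-decreasing in $W$, binary search finds the largest $W\in[0,D]$ with $F(W,\mu)<E$. By Lemma~\ref{lem:span}, $W^*>D$ if $W=D$, and $W^*=W+1$ otherwise. An assignment attaining $F(W,\mu)$ gives the required run. The operations are counted in Section~\ref{sec:impl}.
\end{IEEEproof}

\subsection{Implementing the Span Algorithm}
\label{sec:impl}

We use a standard consequence of the SMAWK algorithm~\cite{smawk}; see~\cite[Lemma~2]{vaughn} for this formulation. Let $T$ be a table on an integer interval $A$, with entries in $\mathbb R\cup\{+\infty\}$. Let $h$ be finite and convex on an integer interval, with constant-time access to its values. Then the min-plus convolution of $T$ and $h$ on an integer interval $A'$, together with minimizing indices, can be computed in $O(|A|+|A'|)$ operations.

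To compute $T\oplus f_j$, apply this result to each piece of $f_j$ and take the pointwise minimum. This takes $O(cR)$ operations.

{\bf Computational Complexity:} one call makes at most $2cK$ updates. If all $n_j\le D$, the recursion has depth $O(\log D)$. Algorithm~1 therefore takes
\begin{equation}
O(c^3K^2\qh\log D)
\label{eq:time}
\end{equation}
operations. Following the minimizing indices recovers an optimal assignment, in which a value chosen at depth $\ell$ stands for $2^\ell$ periods.

Each curve $e^j$ is tabulated once, in $O(m+\qh)$ operations. Indeed, for $1\le r<q^j$, the difference $e^j(r-1)-e^j(r)$ is the number of budgets that are at least $r$. The binary search makes $O(\log D)$ evaluations, which gives the bound of Theorem~\ref{thm:main}.

This bound is pseudo-polynomial because of the factor $\qh$. The iteration of~\cite{agrawal} can also take a pseudo-polynomial number of steps. With the static budget $q_1=1$, $E=1$ and $\mu=Q-1$, it visits every value from $1$ to $Q$. Lemmas~\ref{lem:old} and~\ref{lem:relax}(c) show, however, that for a positive schedule its limit can be found in polynomial time by binary search.

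\section{Accuracy of Polynomial-Time Analysis}

We first measure the error of $\bar W$. We then show that it can be reduced in polynomial time, and that it cannot be removed in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{thm:gap}
For a positive schedule, $W^*\le\bar W\le W^*+\qh-1$. For every $q\ge2$, there are two positive two-core instances with $N=2$, $\qh=q$ and $W^*=1$: one with $\bar W=q$, and one with $Q=4q$ and $\bar W>Q/8$.
\end{theorem}
\begin{IEEEproof}
The first inequality is the theorem of~\cite{agrawal}, and also follows from $\bar F\le F$. By Lemmas~\ref{lem:old} and~\ref{lem:relax}(b), $F(\bar W-1,\mu+\qh-1)<E$. Lemma~\ref{lem:shift}(b) then gives the second inequality.

For the instances, let $Q>2q$. Use budgets $(q,Q-q)$ for one period and $(1,Q-1)$ for the next $q$ periods. Set $\mu=q-1$ and $E=Q-2(q-1)$. Since $e^1(r)=Q-2r$ for $r<q$, we have $F(1,\mu)=E$ and $W^*=1$.

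The envelope is $\bar e^1(r)=Q-Qr/q$. It is less than $E$ at
\[
r_0=\lfloor2q(q-1)/Q\rfloor+1\le q-1.
\]
Put $r_0$ transactions in the first period, and one in each of the next $q-1-r_0$ periods. This shows that $\bar F(q-r_0,\mu)<E$, and hence
\[
\bar W\ge q-\lfloor2q(q-1)/Q\rfloor.
\]
The choice $Q=2q^2$ gives $\bar W=q$. The choice $Q=4q$ gives $\bar W>q/2=Q/8$.
\end{IEEEproof}

The example of Section~\ref{sec:background} is the case $q=10$, $Q=40$.

\begin{theorem}
\label{thm:approx}
For a positive schedule and a rational $\varepsilon\in(0,1]$, one can compute an integer $W$ with
\[
W^*\le W\le\min(\bar W,\;W^*+\varepsilon Q)
\]
in deterministic time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{theorem}
\label{thm:two}
For $m=2$, one can compute $W^*$ or establish that $W^*>D$ in $O(N\log N+N\log D)$ operations.
\end{theorem}

Both proofs are in the Appendix. A third core changes the situation, because the choice of regulated periods can then encode a subset.

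\begin{theorem}
\label{thm:hard}
Let $m=3$ and let all budgets be positive. Deciding whether $W^*\le D$ is coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, for no fixed $\varepsilon\in(0,1)$ does a polynomial-time algorithm always return a value $W$ with $W^*\le W\le Q^{1-\varepsilon}W^*$.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:span} and~\ref{lem:few}, $W^*>D$ has a certificate with at most four values and four multiplicities per interval. The problem is therefore in coNP.

For hardness, take an instance of Subset Sum~\cite{karp} with positive integers $a_1,\dots,a_n$ and a positive target $\tau\le\sum_ja_j$. Let $a=\max_ja_j$ and let $g\ge1$ be an integer. Put $M=6ga$ and $Q=3M$. For $j\le n$, interval $B^j$ lasts one period and has budgets
\[
(M+ga_j,\;\;M-5ga_j,\;\;M+4ga_j).
\]
A final interval lasts $g$ periods and has budgets $(1,1,Q-2)$. Set
\[
E=15g\tau+1,\qquad\mu=\sum_{j\le n}q^j-6g\tau+g-1.
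\]
Here $\mu\ge0$, since $q^j\ge6ga_j$. For $j\le n$, write $d_j=q^j-r_j$. The cost of period $j$ is zero if $d_j=0$. Otherwise, by Equation~\ref{eq:curve}, it is
\begin{equation}
2d_j+3ga_j+(d_j-6ga_j)^+=\tfrac52d_j+\tfrac12|d_j-6ga_j|.
\label{eq:gadget}
\end{equation}

Suppose that $\sum_{j\in X}a_j=\tau$ for some $X$. Take $d_j=6ga_j$ for $j\in X$ and $d_j=0$ otherwise. The cost is $15g\tau<E$, and $g-1$ transactions remain. They regulate $g-1$ further periods at no cost. Thus $W^*\ge n+g$.

Conversely, suppose that $W^*>n$. Some assignment to the first $n$ periods then has weight at most $\mu$ and cost at most $15g\tau$. Let $d=\sum_jd_j$, let $\delta=6g\tau-d$, and let $\sigma$ be the sum of the $a_j$ with $d_j>0$. The weight bound gives $\delta\le g-1$. By Equation~\ref{eq:gadget} and the triangle inequality,
\[
\tfrac52d+\tfrac12|d-6g\sigma|\le15g\tau,
\]
that is, $|d-6g\sigma|\le5\delta$. In particular $\delta\ge0$, and so $6g|\tau-\sigma|\le6\delta<6g$. This forces $\sigma=\tau$.

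Hence $W^*\ge n+g$ if the Subset Sum instance is solvable, and $W^*\le n$ otherwise. Taking $g=1$ and $D=n$ proves coNP-hardness. For the second claim, take $g=(18na)^{\lceil1/\varepsilon\rceil}$, which has polynomial length. Then $nQ^{1-\varepsilon}\le18na\,g^{1-\varepsilon}\le g$. The returned value exceeds $g$ exactly when the instance is solvable.
\end{IEEEproof}

\section{Scenario: Unknown Release in a Major Cycle}
\label{sec:scenario}

In an Integrated Modular Avionics system, the memory schedule repeats with the major cycle. A workload triggered by an event may start at any period of this cycle. Let $W^*_s$ be its worst-case span when it is released after $s$ periods and occupies Core~1 from then on. A \emph{critical instant} is an $s\in\{0,\dots,H-1\}$ that maximizes $W^*_s$. The analysis of~\cite{agrawal} takes the position of the release in the schedule as given.

{\bf Example:} it is not enough to try releases at interval boundaries. Take two intervals of three periods each, with budgets $(3,0,9)$ and $(4,4,4)$. Their execution curves take the values $(12,10,8,0)$ and $(12,9,6,3,0)$. Let $\mu=5$ and $E=7$. One period can be filled at cost $0$. The least cost of two periods is $8$ if both lie in the first interval, $9$ if both lie in the second, and $6$ if there is one of each. Three periods cost at least $18$. Hence $W^*_s=3$ for $s\in\{2,5\}$, and $W^*_s=2$ for all other $s$, including both boundaries.

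Trying every release would multiply the running time by $H$. We can instead make the release part of the assignment.

\begin{theorem}
\label{thm:release}
In $O(Nm+N^3\qh\log^2D)$ operations, one can either compute $\max_sW^*_s$ and a critical instant, or find an $s$ with $W^*_s>D$.
\end{theorem}
\begin{IEEEproof}
Fix $W\le D$. Let the vector $n(s)$ count the periods of each interval among $s+1,\dots,s+W$. It can be computed in $O(N)$ operations from Equation~\ref{eq:split}. By Lemma~\ref{lem:span}, $W^*_s>W$ if and only if $G_{n(s)}(\mu)<E$. It suffices to minimize $G_{n(s)}(\mu)$ over $s$, inside a binary search on $W$.

Mark every $s\in[0,H]$ such that $s$ or $s+W$ is an interval boundary modulo $H$. There are at most $2N+1$ marks, including $0$ and $H$. Consider consecutive marks $s$ and $s+d$. Periods $s+1,\dots,s+d$ lie in one interval $B^a$, and periods $s+W+1,\dots,s+W+d$ lie in one interval $B^b$. With $\mathbf1_j$ denoting the $j$-th unit vector,
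\[
n(s+h)=n(s)-h\mathbf1_a+h\mathbf1_b,\qquad0\le h\le d.
\]
If $a=b$, one evaluation covers the whole range.

If $a\ne b$, then $n_a(s)\ge d$, because $n_a(s+d)\ge0$. Replace $d$ periods of type $a$ in $n(s)$ by $d$ periods of a new type with curve $\min(e^a,e^b)$. This is a $4$-curve. Each new period chooses one of the two curves, and if $h$ of them choose $e^b$, we obtain the instance $n(s+h)$. The optimum of the new instance is therefore $\min_{0\le h\le d}G_{n(s+h)}(\mu)$, and an optimal assignment reveals a minimizing $h$.

Each value of $W$ thus needs at most $2N$ evaluations with $K\le N+1$ and $c=4$. Equation~\ref{eq:time} gives the running time.
\end{IEEEproof}

\section{Related Work}

Stall under static regulation was analyzed for even budgets by Mancuso et al.~\cite{sce15}, and for uneven budgets with only the analyzed core's budget known by Yao et al.~\cite{yao}. Mancuso, Pellizzoni, Tokcan and Caccamo~\cite{sce17} used the budgets of all cores. The closest work to ours is that of Agrawal et al.~\cite{agrawal}, from which we take the model, the stall curves and the greedy solution of their concave relaxation.

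Other analyses change the setting. They treat two memory controllers~\cite{awan18}, per-server budgets~\cite{awan19}, measured bandwidth profiles~\cite{ewarp}, or resource reallocation at mode changes~\cite{omni}. We know of no earlier exact analysis, error guarantee or hardness result for the dynamic model of~\cite{agrawal}.

Equation~\ref{eq:F} is a multiple-choice knapsack problem~\cite{sinha} whose classes have multiplicities written in binary. Once Lemma~\ref{lem:span} is available, general algorithms give pseudo-polynomial bounds. With $W$ explicitly listed classes and $A$ alternatives sorted by weight, Pawlewicz~\cite{pawlewicz} obtains $O(A+\qh^4)$ time, and Vaughn~\cite{vaughn} obtains randomized $\widetilde O(A+\qh^2\min(W,\qh))$ time. These bounds can be preferable for many short intervals with small budgets. Jansen et al.~\cite{jkpt}, building on Jansen and Rohwedder~\cite{jr}, handle binary multiplicities in time $(N\qh)^{O(1)}$ times a logarithm. The recursion in Lemma~\ref{lem:half} and its narrow tables follow their scheme. The linear dependence on $\qh$ comes from Lemma~\ref{lem:few} and from SMAWK, whose use in knapsack algorithms is well established.

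The proof of Theorem~\ref{thm:approx} keeps the lightest and the heaviest solution in each cell of a grid, as Kellerer et al.~\cite{kellerer} do for Subset Sum. Under repeated doubling, the errors of such a rounding could grow exponentially. We prevent this by rounding the two copies in opposite directions, in the manner of antithetic variates~\cite{antithetic}.

\section{Conclusion}

We replaced the upper bound of~\cite{agrawal} by the exact worst-case span in the same stall model. The analysis takes time linear in the largest budget of the analyzed core and polylogarithmic in the deadline, and it extends to a release at an unknown period of a cyclic schedule. For positive schedules, the error of the earlier bound can be linear in $Q$. It can be reduced to $\varepsilon Q$ in polynomial time, while on three cores it cannot be removed in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

Our separation examples use sharp drops in the budget, and we have not measured the gain on typical workloads. An exact analysis of arbitration waits that cross period boundaries remains open.

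\appendix

\begin{lemma}
\label{lem:bicriteria}
Given integers $W\ge1$ and $1\le\Delta\le Q$, one can compute a number $C$ with
\[
F(W,\mu+\Delta)\le C\le F(W,\mu)+\Delta
\]
in deterministic time polynomial in the input length, $\log W$ and $Q/\Delta$.
\end{lemma}
\begin{IEEEproof}
If $\sum_{t\le W}q(t)\le\mu$, return $0$. Otherwise every assignment attaining $F(W,\mu)$ has weight exactly $\mu$, because the curves are strictly decreasing.

{\bf Steps:} apply Lemma~\ref{lem:half} repeatedly, with $c=2$ and $R=4N\qh$. It shows that some optimal assignment $z$ is built from the empty one in $J\le(4N+1)(\lfloor\log_2W\rfloor+1)$ steps. A step either doubles the current assignment or appends one period. The sequence of steps and the types of the appended periods are determined by Equation~\ref{eq:half}. Only the appended values are unknown.

Let $z_p$ be the assignment after step $p$, and let $\ell_p$ be the number of later doublings. Each block of consecutive append steps adds weight at most $R$. Hence $0\le\mu-2^{\ell_p}|z_p|\le R(1+2+\dots+2^{\ell_p})$, which gives
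\begin{equation}
\mu/2^{\ell_p}-2R\le|z_p|\le\mu/2^{\ell_p}.
\label{eq:window}
\end{equation}

{\bf Reduced Costs:} take $\lambda$ and $\bar F$ from Lemma~\ref{lem:relax}(c). Define
\[
\kappa^j(r)=e^j(r)+\lambda r-\min_{r'}\big(e^j(r')+\lambda r'\big)\ge0,
\]
and let $\kappa(y)$ be the sum of these terms over the periods of an assignment $y$. If $y$ covers all $W$ periods, Equation~\ref{eq:dual} gives
\begin{equation}
\cost(y)=\bar F+\kappa(y)+\lambda(\mu-|y|).
\label{eq:reduced}
\end{equation}
By Lemma~\ref{lem:relax}(b), $\kappa(z)\le Q$. For an assignment to at most $W$ periods, a non-zero value of $\kappa$ lies in $[1/\qh,\,WQ(1+\qh)]$.

{\bf Algorithm:} put $\delta=\Delta/(3J)$ and $\eta=\Delta/(2JQ)$. A \emph{cell} is an interval $[h\delta,(h+1)\delta)$ with $h\in\mathbb Z$. A \emph{class} is either $\{0\}$ or an interval $[(1+\eta)^h,(1+\eta)^{h+1})$ with $h\in\mathbb Z$.

Let $V^j$ consist of those elements of $\{0,\dots,q^j\}$ that are the smallest or largest such element in their cell, or equal $q^j-1$, or equal some budget $q^j_k$. Every other element lies between two consecutive members of $V^j$ at distance less than $\delta$. By Equation~\ref{eq:curve}, $\kappa^j$ is affine between these two members.

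We maintain lists $\mathcal L_p$ of assignments to the periods of $z_p$, storing only weights and reduced costs. The list $\mathcal L_0$ holds the empty assignment. Step $p$ has three parts.
\begin{enumerate}
\item For an append step of type $j$, extend every member of $\mathcal L_{p-1}$ by every value in $V^j$. For a doubling step, join every two members of $\mathcal L_{p-1}$, possibly equal.
\item Discard each result whose weight is at distance more than $\Delta$ from the range in Equation~\ref{eq:window}.
\item Group the rest by the cell of the weight and the class of the reduced cost. Keep a lightest and a heaviest member of each group.
\end{enumerate}
Return the least cost $C$ of a member of $\mathcal L_J$, computed by Equation~\ref{eq:reduced}. Each step involves $O(JNQ/\Delta)$ cells and $O(\eta^{-1}\log(2WQ))$ classes, and $|V^j|=O(m+JQ/\Delta)$. The running time is therefore as claimed. Since $\ell_J=0$, all members of $\mathcal L_J$ have weight at most $\mu+\Delta$, so $C\ge F(W,\mu+\Delta)$.

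{\bf Invariant:} randomness is used only in the analysis. We claim that there is a random member $Y$ of $\mathcal L_p$ such that
\[
\mathbb E|Y|=|z_p|,\qquad\mathbb E\,\kappa(Y)\le(1+\eta)^p\kappa(z_p),
\]
and all possible values of $|Y|$ lie in an interval of length at most $3p\delta$. This holds for $p=0$. Assume it for $p-1$.

Suppose that step $p$ appends the value $r$ to $z_{p-1}$. If $r\in V^j$, append $r$ to $Y$. Otherwise append one of its two neighbors in $V^j$, at random with mean $r$. The expected reduced cost grows by exactly $\kappa^j(r)$, and the interval grows by at most $\delta$.

Suppose instead that step $p$ is a doubling, and let the values of $|Y|$ lie in $[\alpha,\beta]$. Write $Y=y(U)$, where $U$ is uniform on $(0,1)$ and $|y(\cdot)|$ is non-decreasing with values in $[\alpha,\beta]$. Join $y(U)$ and $y(1-U)$. Both expectations double. With $\theta=|y(1/2)|$, one of the two parts has weight in $[\alpha,\theta]$ and the other in $[\theta,\beta]$. The total weight lies in $[\alpha+\theta,\beta+\theta]$, so the interval does not grow.

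In both cases, every outcome is generated in Part~1. Its weight is within $3J\delta=\Delta$ of the mean $|z_p|$, so it survives Part~2. Now replace each outcome by one of the two members kept from its group, with probabilities that preserve the expected weight. This lengthens the interval by at most $2\delta$ and multiplies the reduced cost by at most $1+\eta$. The claim follows for $p$.

{\bf Result:} we have $(1+\eta)^J\le\exp(\Delta/(2Q))\le1+\Delta/Q$. Since $\kappa(z)\le Q$, the invariant for $p=J$ gives $\mathbb E\,\kappa(Y)\le\kappa(z)+\Delta$ and $\mathbb E|Y|=\mu$. By Equation~\ref{eq:reduced},
\[
C\le\mathbb E\cost(Y)\le\bar F+\kappa(z)+\Delta=F(W,\mu)+\Delta,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
Let $\Delta=\lfloor\varepsilon Q/2\rfloor$. If $\Delta=0$, then $\qh\le Q<2/\varepsilon$, and we apply Theorem~\ref{thm:main} with $D=\mu+E$. Otherwise $Q/\Delta\le4/\varepsilon$. Compute $\bar W$ by binary search, using Lemmas~\ref{lem:old} and~\ref{lem:relax}(c).

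We \emph{reject} $0$ and \emph{accept} $\bar W$. For $0<W<\bar W$, we accept $W$ if the number $C$ of Lemma~\ref{lem:bicriteria} is at least $E+\Delta$, and reject it otherwise.

An accepted $W$ has $F(W,\mu)\ge E$, so $W\ge W^*$. A rejected $W$ has $F(W,\mu+\Delta)<E+\Delta$. By Lemma~\ref{lem:shift}(a), $F(W,\mu+2\Delta)<E$, and by Lemma~\ref{lem:shift}(b), $W<W^*+2\Delta$.

Run a bisection that keeps a rejected lower end and an accepted upper end. It finds an accepted $W\le\bar W$ such that $W-1$ is rejected; this does not require acceptance to be monotone. Then $W^*\le W\le W^*+2\Delta\le W^*+\varepsilon Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Fix $W$. Call a period $t\le W$ \emph{low} if $2q(t)<Q$, and \emph{high} otherwise. By Equation~\ref{eq:curve}, a low period costs $Q-2r$, less a saving of $Q-2q(t)>0$ if it is regulated. A high period costs
\[
(q(t)-r)+(Q-q(t)-r)^+\ge Q-2r
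\]
for every $r\le q(t)$.

Sort the low periods by increasing budget. Take the longest prefix whose budgets sum to at most $\mu$. Let $p$ be its length, and let $u$ be the number of transactions left after regulating it. Let $A_k$ be the total budget of core $k$ over the $W-p$ periods outside the prefix. We claim that
\begin{equation}
F(W,\mu)=(A_1-u)^++(A_2-u)^+.
\label{eq:two}
\end{equation}

First suppose that some low period lies outside the prefix. Both of its budgets exceed $u$, so the right side of Equation~\ref{eq:two} equals $(W-p)Q-2u$. This cost is attained by regulating the prefix and putting $u$ transactions in that period. Any assignment of weight at most $\mu$ regulates at most $p$ low periods, and the prefix has the $p$ largest savings. Its cost is therefore at least
\[
WQ-2\mu-\big(pQ-2(\mu-u)\big)=(W-p)Q-2u.
\]

Now suppose that the prefix contains all low periods. Raising a low period from $r<q(t)$ to $q(t)$ saves $Q-2r\ge2(q(t)-r)$. All low budgets together fit within $\mu$, so the extra transactions are either unused or can be taken from high periods, at a cost of at most $2$ each. Some optimal assignment thus regulates every low period. The high periods then share at most $u$ transactions and cost at least $(A_1-u)^++(A_2-u)^+$. Equality is reached by first filling them up to $Q-q(t)$ and then up to $q(t)$. This proves Equation~\ref{eq:two}.

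Sort the intervals once by $q^j$. By processing the $W^j$ periods of an interval together, we can evaluate Equation~\ref{eq:two} in $O(N)$ operations. Lemma~\ref{lem:span} and a binary search on $W$ complete the proof.
\end{IEEEproof}

\end{document}
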